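# On the trade-off between preconditioner set-ups and linear iterations in inexact Newton methods for convex problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

An inexact Newton method spends its time on linearizations, on linear iterations, and on setting up preconditioners. This paper determines, up to logarithmic factors, which combinations of these three counts suffice in the worst case when the Jacobian is symmetric, positive semidefinite and Lipschitz continuous. Let $H$ be the Lipschitz constant, $D$ a bound on the initial distance to a solution, $\varepsilon$ the residual tolerance, and $h=HD^2/\varepsilon$. A deterministic method that works in every dimension with $s$ set-ups, $n$ linearizations and $k$ linear iterations, $s\le n\le k$, needs $n^{7/2}\gtrsim h$ and $s^{1/2}k^3\gtrsim h$. Given $H$ and $D$, a preconditioned Newton-CG method attains both bounds at once, up to powers of $\log h$, provided that $s$ is at least of order $\log^2h$. Further, $O(\log h)$ set-ups and $O(h^{1/3}\log^3h)$ linear iterations suffice, without any bound on the norm of the Jacobian. The method averages the equations along rays from the point of the last set-up, which keeps an old factorization effective far from that point.

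## 1 Introduction

Inexact Newton methods [5] solve each Jacobian system with a preconditioned iterative solver. A good preconditioner is expensive, so it is commonly kept for several Newton iterations, at the price of extra linear iterations [9].

Idema, Lahaye and Vuik [7] studied convergence in the total number of linear iterations. They showed that it is approximately linear near a solution, assuming that the linear solver keeps the same rate throughout and that there is no oversolving. They also pointed out that neither this count nor the number of Newton iterations alone measures the cost, and suggested weighing the work for a new preconditioner against the iterations it saves. This raises the question of how much one count can be reduced by spending more on another.

We answer this question, for arbitrary starting points, when the Jacobian is symmetric, positive semidefinite and Lipschitz continuous. With the notation of the abstract, and up to logarithmic factors, the budgets with $\log^2h\lesssim s\le n\le k$ that suffice for deterministic methods in all dimensions are those with

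$$n^{7/2}\gtrsim h\qquad\text{and}\qquad s^{1/2}k^3\gtrsim h. \tag{1}$$

The first condition is known from convex minimization, where the error is measured in the objective function. The upper bound is due to Monteiro and Svaiter [11], with refinements in [3, 10], and the lower bound to Arjevani, Shamir and Shiff [2]. Carmon et al. [3] also implement their method with a Krylov solver, with a number of products that depends on a bound on the Jacobian. Our contribution is the second condition, in both directions, and the fact that the two can be met together.

The reuse of a Jacobian goes back to Shamanskii [16]. To compare with recent global results, suppose that a Jacobian costs as much as $c_s$ residuals. For convex minimization, and ignoring logarithms, the lazy Newton method of Doikov, Chayti and Jaggi [6] has cost $c_s+c_s^{1/2}h^{1/2}$. The best bound known to us is $c_s+c_s^{13/21}h^{2/7}$, by Chen, Liu, Luo and Zhang [4]. Our results give $c_s+c_s^{1/7}h^{2/7}$, and show that no deterministic, dimension-independent bound is better. A trade-off for non-convex problems is given in [1].

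The usual estimate for the aging of a Jacobian is that it changes by at most $HD$ over a distance $D$. With few set-ups this leads to about $h^{1/2}$ iterations. We use convexity to replace $HD$ by $(H^2\Delta)^{1/3}$, where $\Delta$ is the error in the objective function. That estimate holds only well inside a level set, and an iteration need not stay there. We therefore apply Newton's method to a weighted average of the problem along rays, for which the estimate holds on the whole level set. Nesterov [14] uses convexity in a related spirit, to dispense with third derivatives.

Section 2 describes the cost model and two standard tools. Section 3 contains the method and its convergence theory, and Section 4 the lower bound. Applications follow in Section 5, and conclusions in Section 6.

## 2 Inexact Newton Method

Consider the system $F(x)=0$, with $F:\mathbb R^d\to\mathbb R^d$ and starting point $x_0$, where:

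- the Jacobian $J(x)$ is symmetric and positive semidefinite for all $x$,
- $\|J(x)-J(y)\|\le H\|x-y\|$ for all $x,y$,
- there is a solution $x^*$ with $\|x_0-x^*\|\le D$.

Thus $F=\nabla f$ for a convex function $f$. Norms are Euclidean, arithmetic is exact, and the positive numbers $H$ and $D$ are known. No bound on $\|J\|$ is assumed. Throughout, $\log$ has base 2, and $c$, $C$ and the constants in $O(\cdot)$ are absolute.

We count three operations:

- A *linearization* evaluates $F$ at a point $x$. It represents the fixed cost of a Newton iteration.
- A *linear iteration* computes one product $J(x)v$, at a point $x$ where a linearization was made.
- A *set-up* provides the whole matrix $J(x)$ at such a point.

In the lower bound all other computations are free. Our method uses a set-up only to factorize one positive definite matrix, which differs from $J(x)$ by a multiple of $I$ and a term of rank at most two. It keeps only the latest factorization, and uses it $O(1)$ times per linearization or linear iteration. It does not evaluate $f$.

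If a function $\varphi$ has an $H$-Lipschitz Hessian, then

$$\|\nabla\varphi(x+v)-\nabla\varphi(x)-\nabla^2\varphi(x)v\|\le \tfrac H2\|v\|^2, \tag{2}$$

$$\left|\varphi(x+v)-\varphi(x)-\nabla\varphi(x)^Tv-\tfrac12v^T\nabla^2\varphi(x)v\right|\le \tfrac H6\|v\|^3. \tag{3}$$

We regularize with $\rho(x)=\frac13\|x\|^3$. By [13], its Hessian is 2-Lipschitz, and

$$\rho(x+v)\ge\rho(x)+\nabla\rho(x)^Tv+\tfrac16\|v\|^3. \tag{4}$$

The functions $\varphi$ to which the method is applied arise from $f$ by scaling and by adding known regularization terms. Each of the three operations for $\varphi$ then costs one such operation for $f$.

The first tool is a shifted Newton step, which turns a bound on the distance into a bound on the residual.

**Lemma 2.1.** *Let $\varphi$ be convex with an $H$-Lipschitz Hessian and a minimizer $x_\varphi$, and let $\|x-x_\varphi\|\le R$. For $\sigma>0$ put $x^+=x-(\nabla^2\varphi(x)+\sigma I)^{-1}\nabla\varphi(x)$. Then*

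$$\max\{\|x^+-x\|,\ \|x^+-x_\varphi\|\}\le R+\frac{HR^2}{2\sigma}. \tag{5}$$

*If $\sigma=HR$, then $\|\nabla\varphi(x^+)\|\le3HR^2$ and $\varphi(x^+)-\varphi(x_\varphi)\le5HR^3$.*

*Proof.* Write $A=\nabla^2\varphi(x)$. By (2), $\nabla\varphi(x)=A(x-x_\varphi)+e$ with $\|e\|\le HR^2/2$. Both $(A+\sigma I)^{-1}A$ and $\sigma(A+\sigma I)^{-1}$ have norm at most 1, which gives (5). For $\sigma=HR$, equations (2) and (5) give

$$\|\nabla\varphi(x^+)\|\le \sigma\|x^+-x\|+\tfrac H2\|x^+-x\|^2\le3HR^2.$$

The last claim follows from convexity and $\|x^+-x_\varphi\|\le\frac32R$. □

### 2.1 Acceleration

The second tool is a fixed-parameter form of Monteiro-Svaiter acceleration [11], with the damping introduced in [3]. We include the proof because we need bounds on the intermediate points.

Let $\varphi$ be convex and differentiable on a Euclidean space. For an integer $T\ge1$ put $\lambda=T^2$ and $M=T^{7/2}$. We call a pair $(p,\sigma)$ *admissible at $y$* if

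$$\lambda\le\sigma\le\lambda+M\|p-y\|,\qquad \|\nabla\varphi(p)+\sigma(p-y)\|\le\max\left\{\tfrac12\sigma\|p-y\|,\ \tfrac1{10}\right\}. \tag{6}$$

**Algorithm 1** Accelerated Iteration

1. given $x_0$ and $T$, set $z_0=x_0$
2. for $i=0,\dots,40T-1$:
   - set $y_i=(1-1/T)x_i+z_i/T$
   - find $(p_i,\sigma_i)$ admissible at $y_i$, and set $\gamma_i=\lambda/\sigma_i$
   - set $x_{i+1}=(1-\gamma_i)x_i+\gamma_ip_i$ and $z_{i+1}=z_i-\gamma_i\nabla\varphi(p_i)/T$
3. return $\sum_i\gamma_ix_i\big/\sum_i\gamma_i$

**Lemma 2.2.** *Let $x_\varphi$ minimize $\varphi$, and put $E=\varphi-\varphi(x_\varphi)$. If $E(x_0)\le1$ and $\|x_0-x_\varphi\|\le1$, then Algorithm 1 returns a point with $E\le\frac18$. Moreover, as soon as the points are defined,*

$$E(x_i)\le2,\qquad\|z_i-x_\varphi\|\le2,\qquad E(p_i)\le2\sigma_i/\lambda. \tag{7}$$

*Proof.* Write $g_i=\nabla\varphi(p_i)$, $\delta_i=\|p_i-y_i\|$ and $V_i=E(x_i)+\frac12\|z_i-x_\varphi\|^2$. The tangent inequalities at $p_i$, evaluated at $x_i$ and $x_\varphi$ with weights $1-1/T$ and $1/T$, give

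$$E(p_i)\le(1-1/T)E(x_i)+\langle g_i,p_i-y_i\rangle+\langle g_i,z_i-x_\varphi\rangle/T.$$

Expanding $\|z_{i+1}-x_\varphi\|^2$, and using $\gamma_i/T^2=1/\sigma_i$ and (6), we find

$$\begin{aligned}
V_{i+1}&\le(1-\gamma_i)E(x_i)+\gamma_iE(p_i)+\tfrac12\|z_{i+1}-x_\varphi\|^2\\
&\le V_i-\frac{\gamma_i}{T}E(x_i)+\frac{\gamma_i}{2\sigma_i}\left(\|g_i+\sigma_i(p_i-y_i)\|^2-\sigma_i^2\delta_i^2\right)\\
&\le V_i-\frac{\gamma_i}{T}E(x_i)-\frac38\lambda\delta_i^2+\frac1{200\lambda}.
\end{aligned} \tag{8}$$

We have $V_0\le\frac32$, and the last terms add up to at most $\frac15$. Hence every line of (8) is at most 2, which proves (7). Summation gives

$$\frac1T\sum_i\gamma_iE(x_i)+\frac38\sum_i\lambda\delta_i^2\le2.$$

If $\gamma_i<\frac12$, then $M\delta_i>\lambda$, so that $\lambda\delta_i^2>1/T$. This happens for fewer than $8T$ indices. Thus $\sum_i\gamma_i\ge16T$, and by convexity the returned point has $E\le2T/(16T)$. □

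## 3 Convergence Theory

Let $\mathcal U(H,\mu)$ be the class of convex functions $\varphi$ that have an $H$-Lipschitz Hessian and a minimizer $x_\varphi$ with

$$\varphi(x)-\varphi(x_\varphi)\ge\mu\|x-x_\varphi\|^3\quad\text{for all }x. \tag{9}$$

We first show what one set-up achieves in this class, and then return to the problem of Section 2.

### 3.1 How a Preconditioner Ages

The following lemma compares two Hessians without reference to the distance between the points. The convexity step in its proof is familiar from the regularity theory of convex envelopes [8].

**Lemma 3.1.** *Let $\varphi\ge0$ be convex with an $H$-Lipschitz Hessian. Let $\varphi(\bar x)\le\Gamma$ and $\varphi(z)\le\Gamma$, with $\Gamma>0$, and let $x=\theta\bar x+(1-\theta)z$ with $0<\theta\le1$. Then*

$$\nabla^2\varphi(x)\preceq\theta^{-1}\nabla^2\varphi(\bar x)+3\,\theta^{-4/3}(H^2\Gamma)^{1/3}I. \tag{10}$$

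*Proof.* For a unit vector $v$ and $r>0$, convexity gives

$$\varphi(x\pm rv)\le\theta\,\varphi(\bar x\pm rv/\theta)+(1-\theta)\varphi(z).$$

Add the two inequalities, apply (3) on both sides, and use $\varphi(x)\ge0$. This gives

$$r^2v^T\nabla^2\varphi(x)v-\frac{Hr^3}3\le2\Gamma+\frac{r^2}\theta v^T\nabla^2\varphi(\bar x)v+\frac{Hr^3}{3\theta^2}.$$

Divide by $r^2$ and take $r=(\Gamma\theta^2/H)^{1/3}$. □

For the rest of Sections 3.1 and 3.2, let $\varphi\in\mathcal U(H,\mu)$ with $H\ge8\mu$. We normalize $\varphi(x_\varphi)=0$, which does not affect any derivative. Let $\bar x$ and $\Delta>0$ be given with $\varphi(\bar x)\le\Delta$, and define

$$N=(H/\mu)^{1/3},\qquad R=(\Delta/\mu)^{1/3},\qquad L=(H^2\Delta)^{1/3}.$$

Then $N\ge2$, $\|\bar x-x_\varphi\|\le R$, and

$$HR^3=N^3\Delta,\qquad LR^2=N^2\Delta,\qquad HR=NL. \tag{11}$$

The preconditioner and its scaled norm are

$$P=\nabla^2\varphi(\bar x)+LI,\qquad |v|^2=\frac{v^TPv}{32N^2\Delta}. \tag{12}$$

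Since $P\succeq LI$, we have $\|v\|\le6R|v|$.

Lemma 3.1 controls the Hessian at $x$ only if $\varphi$ is still moderate at some point beyond $x$, as seen from $\bar x$. We enforce this by adding the value at such a point to the objective, with a smaller weight. That point needs a further one in turn, and so on, until the weight is small enough for the Lipschitz bound to suffice. Thus, with $m=\lceil\log_8N\rceil$, we put

$$t_j=1-2^{-j},\qquad w_j=\frac{8^{-j}}{\sum_{i=1}^m8^{-i}},\qquad a_j(y)=\bar x+t_j(y-\bar x),\qquad j=1,\dots,m,$$

and define the averaged function

$$\Psi(y)=\frac1\Delta\sum_{j=1}^mw_j\,\varphi(a_j(y))+|y-\bar x|^2. \tag{13}$$

It is strongly convex. Let $y^*$ be its minimizer.

**Lemma 3.2.** *The function $\Psi$ has the following properties.*

1. *$\Psi\ge0$, $\Psi(\bar x)\le1$, $\Psi(y^*)\le\frac58$ and $|y^*-\bar x|\le1$.*
2. *In the norm $|\cdot|$, its Hessian is Lipschitz continuous with constant $K=216N^3$.*
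3. *For all $y$ and $v$,*

$$v^T\nabla^2\Psi(y)v\le CN^2\max\{1,\Psi(y)\}^{1/2}\,|v|^2. \tag{14}$$

*Proof.* Let $v=x_\varphi-\bar x$ and $t=1/N\le\frac12$. The function $\varphi$ is non-increasing on the segment from $\bar x$ to $x_\varphi$. Together with (3) this gives

$$\Delta\ge\varphi(\bar x)-2\varphi(\bar x+tv)+\varphi(\bar x+2tv)\ge t^2v^T\nabla^2\varphi(\bar x)v-\tfrac53Ht^3R^3.$$

By (11), $v^T\nabla^2\varphi(\bar x)v\le3N^2\Delta$. Hence $v^TPv\le4N^2\Delta$, that is, $|v|^2\le\frac18$. Further, $\varphi(a_j(x_\varphi))\le(1-t_j)\Delta\le\Delta/2$. Therefore

$$|y^*-\bar x|^2\le\Psi(y^*)\le\Psi(x_\varphi)\le\tfrac58.$$

The other claims in the first statement are immediate.

The second statement follows from $t_j\le1$ and $\|\cdot\|\le6R|\cdot|$, because $(6R)^3H/\Delta=216N^3$.

For the third, put $\omega=\max\{1,\Psi(y)\}$ and $a_j=a_j(y)$, and note that $8^{-j}\le w_j\le8^{1-j}$. For $j<m$ we have

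$$a_j=\theta\bar x+(1-\theta)a_{j+1},\qquad\theta=1-t_j/t_{j+1}\ge2^{-j-1}.$$

All terms in (13) are non-negative, so $\varphi(a_{j+1})\le8^{j+1}\omega\Delta$. Lemma 3.1 with $\Gamma=8^{j+1}\omega\Delta$ gives

$$w_j\nabla^2\varphi(a_j)\preceq8^{1-j}\cdot3\cdot2^{7(j+1)/3}\omega^{1/3}P\preceq C\,2^{-2j/3}\omega^{1/3}P.$$

For $j=m$ we use $\|a_m-\bar x\|\le6R|y-\bar x|\le6R\omega^{1/2}$ and $w_m\le8/N$. By (11),

$$w_m\nabla^2\varphi(a_m)\preceq\frac8N\left(\nabla^2\varphi(\bar x)+6N\omega^{1/2}LI\right)\preceq48\,\omega^{1/2}P.$$

Summing over $j$ and using (12) proves (14). □

In other words, with $P$ as preconditioner, the Hessian of $\Psi$ has condition number $O(N^2)$ on the whole level set $\{\Psi\le1\}$. The Lipschitz bound alone would require the shift $HR=NL$ in (12), and would give $O(N^3)$.

### 3.2 A Single Set-up

We apply Algorithm 1 to $\Psi$. In this subsection gradients, Hessians and operator norms of $\Psi$ refer to the inner product of $|\cdot|$. The conjugate gradient method (CG) in this inner product is ordinary CG with preconditioner $P$.

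At a point $y$, let $A$ be the Hessian and $g$ the gradient of $\Psi$. For a shift $\sigma>0$, let $v(\sigma)$ be the first CG iterate for $(A+\sigma I)v=-g$, starting from zero, that satisfies

$$|(A+\sigma I)v+g|\le\tfrac14\sigma|v|. \tag{15}$$

This condition takes the place of the forcing term. We call $\sigma$ *safe* if $2K|v(\sigma)|\le\sigma$.

**Algorithm 2** Inexact Newton Method with One Set-up

1. given $\bar x$ and $\Delta$, factorize $P$ and set $T=\lceil(14K)^{2/7}\rceil$
2. run Algorithm 1 on $\Psi$ from $\bar x$, finding the pair at each $y_i$ as follows:
   - let $\sigma$ be the smallest of $\lambda,2\lambda,4\lambda,\dots$ with $\sigma\ge8K$
   - while $\sigma>\lambda$ and $\sigma/2$ is safe, replace $\sigma$ by $\sigma/2$
   - take $(p_i,\sigma_i)=(y_i+v(\sigma),\sigma)$
3. with $\hat y$ the result of Algorithm 1, return $x^+=\sum_jw_ja_j(\hat y)$

**Theorem 3.1.** *Let $\varphi\in\mathcal U(H,\mu)$ with $N=(H/\mu)^{1/3}\ge2$, and let $\varphi(\bar x)-\min\varphi\le\Delta$. Then Algorithm 2 returns a point with*

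$$\varphi(x^+)-\min\varphi\le\tfrac34\Delta.$$

*It uses one set-up, $O(N^{6/7}\log N)$ linearizations and $O(N\log^2N)$ linear iterations.*

*Proof.* By Lemma 3.2, the hypotheses of Lemma 2.2 hold for $\Psi$. First we show by induction that the pairs are admissible.

Let $v^*(\sigma)=-(A+\sigma I)^{-1}g$. From (15) we get $|v(\sigma)-v^*(\sigma)|\le\frac14|v(\sigma)|$, so

$$\tfrac45|v^*(\sigma)|\le|v(\sigma)|\le\tfrac43|v^*(\sigma)|. \tag{16}$$

Strong convexity gives $|x_i-y^*|^2\le\Psi(x_i)-\Psi(y^*)$. Hence (7) implies $|y_i-y^*|\le2$. For $\sigma\ge8K$, equation (5) gives $|v^*(\sigma)|\le3$, and then $|v(\sigma)|\le4$. The first shift is therefore safe, and by construction so is the final shift $\sigma=\sigma_i$.

Put $\delta=|v(\sigma)|$. By (2) and (15),

$$|\nabla\Psi(p_i)+\sigma(p_i-y_i)|\le\tfrac14\sigma\delta+\tfrac12K\delta^2\le\tfrac12\sigma\delta.$$

If $\sigma>\lambda$, then $\sigma/2$ is not safe. Since $A\succeq0$, we have $|v^*(\sigma)|\ge\frac12|v^*(\sigma/2)|$, and (16) gives

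$$\delta\ge\frac3{10}|v(\sigma/2)|>\frac{3\sigma}{40K}.$$

Thus either $\sigma=\lambda$ or $\sigma\le14K\delta\le M\delta$. This proves (6).

Lemma 2.2 now gives $\Psi(\hat y)\le\frac58+\frac18$. By convexity, $\varphi(x^+)\le\Delta\Psi(\hat y)\le\frac34\Delta$.

It remains to count operations. There are $40T=O(N^{6/7})$ steps. Each requires linearizations at the $2m$ points $a_j(y_i)$ and $a_j(p_i)$.

By (7), $\Psi(p_i)\le3\sigma/\lambda$. Applying (14) at $p_i$, and using $K\delta\le\sigma/2$ and $\lambda\ge N^{12/7}$, we find for the Hessian at $y_i$

$$|A|\le CN^2(\sigma/\lambda)^{1/2}+K\delta\le CN^{2/7}\sigma.$$

Each of the $O(\log N)$ shifts tried has the form $\sigma'=2^q\sigma$ with $q\ge-1$. The spectrum of $A+\sigma'I$ therefore lies in $[\sigma',\kappa_q\sigma']$, where

$$\kappa_q=1+C\,2^{-q}N^{2/7}.$$

If the linear residual is at most $|g|/(5\kappa_q)$, then $\kappa_q\sigma'|v|\ge\frac45|g|$, so (15) holds. For condition number $\kappa$, the relative residual after $j$ steps of CG is at most $2\sqrt\kappa\,\big((\sqrt\kappa-1)/(\sqrt\kappa+1)\big)^j$, see [15]. Hence $O(\sqrt{\kappa_q}\log N)$ steps suffice for this shift. The sum over the shifts is $O(N^{1/7}\log N)$.

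Each CG step takes $m$ Jacobian-vector products. The total is $O(N^{6/7}\cdot N^{1/7}\log N\cdot m)=O(N\log^2N)$. □

Repeating Algorithm 2 thus gives linear convergence in the total number of linear iterations, from any starting point. The rate of the linear solver is here a consequence of the construction.

**Corollary 3.1.** *Let $\varphi$ be as in Theorem 3.1, let $\nu>0$, and let a point within distance $R_0$ of $x_\varphi$ be given. Then two shifted Newton steps and $O(\log(N+HR_0^2/\nu))$ runs of Algorithm 2 yield a point $x$ with*

$$\|\nabla\varphi(x)\|\le\nu,\qquad\|x-x_\varphi\|\le\tfrac32R_0.$$

*Algorithm 2 may be replaced by any procedure that reduces the bound $\Delta$ by a factor $\frac34$ or better.*

*Proof.* Let $r=\min\{R_0,(\nu/(3H))^{1/2}\}$. The step of Lemma 2.1 gives a point for which $\Delta=5HR_0^3$ is valid. Reduce this bound until $\Delta\le\mu r^3$. By (9), the distance to $x_\varphi$ is then at most $r$. Apply Lemma 2.1 again with radius $r$. □

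### 3.3 When More Set-ups Are Available

Additional set-ups are used by placing a second copy of Algorithm 1 around the method.

**Theorem 3.2.** *Let $\varphi\in\mathcal U(H,\mu)$ with $\chi=H/\mu\ge8$, and let $1\le S\le\chi^{2/7}$. From a point with $\varphi-\min\varphi\le\Delta$, a point with $\varphi-\min\varphi\le\Delta/8$ can be computed with $O(S\log\chi)$ set-ups, $O(\chi^{2/7}\log^2\chi)$ linearizations and $O(\chi^{1/3}S^{-1/6}\log^3\chi)$ linear iterations.*

*Proof.* Scale the function values by $\Delta$ and the variable by $(\Delta/\mu)^{1/3}$. We may then assume that $\Delta=\mu=1$ and $H=\chi$, so that the hypotheses of Lemma 2.2 hold in the Euclidean norm.

Run Algorithm 1 with $T=\lfloor S\rfloor$. At $y_i$ consider

$$\psi(x)=\varphi(x)+\tfrac\lambda2\|x-y_i\|^2+M\rho(x-y_i).$$

If $\|\nabla\psi(p)\|\le\frac1{10}$, then $p$ and $\sigma=\lambda+M\|p-y_i\|$ form an admissible pair.

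Since $M\le\chi$, equation (4) gives $\psi\in\mathcal U(3\chi,M/6)$. By (7) and (9), $\|y_i-x_\varphi\|\le2$. The added terms increase with the distance to $y_i$, so the minimizer of $\psi$ is no farther from $y_i$ than $x_\varphi$ is. Corollary 3.1 with $R_0=2$ therefore finds $p$ in $O(\log\chi)$ runs of Algorithm 2, each with

$$N=(18\chi/M)^{1/3}=O(\chi^{1/3}S^{-7/6}),\qquad N\ge2.$$

There are $O(S\log\chi)$ runs in all. The counts follow from Theorem 3.1, because $SN^{6/7}=O(\chi^{2/7})$ and $SN=O(\chi^{1/3}S^{-1/6})$. □

**Theorem 3.3.** *Let $F$ satisfy the assumptions of Section 2, and let $h=HD^2/\varepsilon\ge2$. For every $S$ with $1\le S\le h^{2/7}$, a deterministic method finds a point $x$ with*

$$\|F(x)\|\le\varepsilon,\qquad f(x)-f(x^*)\le4\varepsilon D,$$

*using $s$ set-ups, $n$ linearizations and $k$ linear iterations, where*

$$s\le CS\log^2h,\qquad n\le Ch^{2/7}\log^3h,\qquad k\le Ch^{1/3}S^{-1/6}\log^4h. \tag{17}$$

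*Such a point can also be found with*

$$s\le C\log h,\qquad n\le Ch^{2/7}\log^2h,\qquad k\le Ch^{1/3}\log^3h. \tag{18}$$

*Proof.* Put

$$\varphi(x)=f(x)+\frac{\varepsilon}{16D^2}\,\rho(x-x_0).$$

Then $\varphi\in\mathcal U(2H,\varepsilon/(96D^2))$, and the ratio of these two parameters is $192h$. Comparison with $x^*$ gives $\|x_\varphi-x_0\|\le D$.

Apply Corollary 3.1 with $R_0=D$ and $\nu=\varepsilon/2$. After $O(\log h)$ reductions we obtain a point with $\|x-x_0\|\le\frac52D$ and

$$\|F(x)\|\le\frac\varepsilon2+\frac{\varepsilon}{16D^2}\|x-x_0\|^2\le\varepsilon.$$

By convexity, $f(x)-f(x^*)\le\varepsilon\|x-x^*\|\le4\varepsilon D$. Performing the reductions with Theorem 3.2 gives (17), and with Theorem 3.1 gives (18). □

## 4 Lower Bound

The exponents in (17) cannot be improved. The proof uses a resisting oracle in the sense of Nemirovsky and Yudin [12], and a chain of differences as in [2]. The difference from [2] is that the links are grouped into blocks under a common cubic norm. A set-up uncovers at most one block, whereas any other operation uncovers one link.

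**Theorem 4.1.** *Consider a deterministic method that uses at most $s\ge1$ set-ups, $n\ge1$ linearizations and $k$ linear iterations, in dimension $d\ge6(s+n+k)$. Put*

$$Q=\min\{s^{1/2}(s+n+k)^3,\ n^{7/2}\}.$$

*Then there is a system satisfying the assumptions of Section 2 for which the output $\hat x$ has*

$$\|F(\hat x)\|\ge2^{-13}\frac{HD^2}Q,\qquad f(\hat x)-f(x^*)\ge2^{-13}\frac{HD^3}Q. \tag{19}$$

*This remains true if linearizations also return $f$. If $s=0$, then $\|F(\hat x)\|$ can be made arbitrarily large.*

*Proof.* We first treat the first term in $Q$. Let

$$q=n+k,\qquad b=\max\{1,\lceil q/s\rceil\},\qquad\ell=4sb\le4(q+s),\qquad t=D\ell^{-3/2}.$$

For $\xi\in\mathbb R^\ell$ put $(B\xi)_i=\xi_i-\xi_{i+1}$, with $\xi_{\ell+1}=0$. Split the rows of $B$ into consecutive blocks $B_1,\dots,B_{4s}$ of $b$ rows each. For a $d\times\ell$ matrix $U$ with orthonormal columns, define

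$$G(\xi)=\sum_{j=1}^{4s}\rho(B_j\xi)-\sqrt b\,t^2\xi_1,\qquad f(x)=\frac H{16}\,G\big(U^T(x-x_0)\big). \tag{20}$$

The function $f$ is convex, and its Hessian is $H$-Lipschitz because $\|B\|\le2$.

Let $\mathbf 1$ denote a vector of ones. Since $\xi_1=\mathbf 1^TB\xi$, the function $G$ separates over the blocks of $B\xi$. Each block is minimized at $t\mathbf 1$, with value $-\frac23b^{3/2}t^3$. The minimizer of $G$ is thus $\xi_i^*=(\ell-i+1)t$, and $x^*=x_0+U\xi^*$ satisfies $\|x^*-x_0\|\le D$.

Let $\mathcal V_i$ be the span of the first $i$ coordinate vectors, and let $\xi\in\mathcal V_i$. Then $B\xi\in\mathcal V_i$. We have $\nabla\rho(u)=\|u\|u$ and $\nabla^2\rho(u)=\|u\|I+uu^T/\|u\|$, with $\nabla^2\rho(0)=0$. It follows that:

- $\nabla G(\xi)\in\mathcal V_{i+1}$,
- $\nabla^2G(\xi)$ maps $\mathcal V_i$ into $\mathcal V_{i+1}$,
- $\nabla^2G(\xi)$ vanishes outside its first $i+b$ rows and columns.

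We choose the columns of $U$ while the method runs. Whenever the method submits a point $x$ or a vector $v$, we require all columns not yet chosen to be orthogonal to $x-x_0$ or to $v$, respectively. We then choose $b$ new columns if the operation is a set-up, and one otherwise. By the three properties, the answer depends only on the columns chosen so far. All answers therefore agree with the final function $f$.

At the end, at most $q+sb\le\ell/2$ columns have been chosen. We choose the others orthogonal also to $\hat x-x_0$. The dimension is large enough for all these choices.

Now $\hat\xi=U^T(\hat x-x_0)$ lies in $\mathcal V_{\ell/2}$, so the last $2s$ blocks of $B\hat\xi$ vanish. Hence

$$G(\hat\xi)-G(\xi^*)\ge\frac43sb^{3/2}t^3=\frac{D^3}{6\sqrt s\,\ell^3}.$$

Further, $B\mathbf 1$ is the last coordinate vector. Therefore $\mathbf 1^T\nabla G(\hat\xi)=-\sqrt b\,t^2$, and

$$\|\nabla G(\hat\xi)\|\ge\frac{\sqrt b\,t^2}{\sqrt\ell}=\frac{D^2}{2\sqrt s\,\ell^3}.$$

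With $\ell\le4(s+n+k)$, this proves (19) for the first term in $Q$.

For the second term, give the method the whole Jacobian at every linearization. Its other operations then carry no information, and the same argument applies with $s$ replaced by $n$ and $q$ by 0. This case is the bound of [2].

Finally, let $s=0$. Take $\ell=q+1$ and $G(\xi)=\frac12\|B\xi\|^2-t\xi_1$, and replace the factor $H/16$ in (20) by any $\Lambda>0$. The Jacobian is constant, the minimizer is again $\xi^*$, and the first two properties still h[o]ld. The same construction gives $\hat\xi_\ell=0$, and thus $\|F(\hat x)\|\ge\Lambda t/\sqrt\ell$. □

**Corollary 4.1.** *Let $h\ge2$ and $C\log^2h\le s\le n\le k$. Suppose that a deterministic method is to reach $\|F\|\le\varepsilon$ within the budgets $(s,n,k)$, for all systems of Section 2 in all dimensions. Then*

$$\min\{n^{7/2},\ s^{1/2}k^3\}\ge ch$$

*is necessary, and $\min\{n^{7/2},\ s^{1/2}k^3\}\ge Ch\log^{14}h$ is sufficient.*

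*Proof.* Necessity is Theorem 4.1. For sufficiency, take $S=\min\{cs/\log^2h,\ h^{2/7}\}$ in Theorem 3.3. □

## 5 Applications

In this section we use the theory first to choose the number of set-ups, and then to treat systems with a non-singular Jacobian.

### 5.1 Number of Set-ups

Let a linear iteration cost 1, a linearization $c_n$, and a set-up $c_s$, with $c_s\ge c_n\ge1$.

**Corollary 5.1.** *Let $h\ge2$, and put*

$$W=c_s+\big(c_s^{1/7}+c_n\big)h^{2/7}.$$

*The least worst-case cost at which a deterministic method reaches $\|F\|\le\varepsilon$, over the systems of Section 2 in all dimensions, lies between $cW$ and $CW\log^4h$.*

*Proof.* For the upper bound, use Theorem 3.3 with

$$S=\max\{1,\ h^{2/7}c_s^{-6/7}\}. \tag{21}$$

If $S>1$, then $c_sS$ and $h^{1/3}S^{-1/6}$ both equal $c_s^{1/7}h^{2/7}$. If $S=1$, then $h^{1/3}\le c_s$.

Conversely, a method with worst-case cost $W'$ has $s\le W'/c_s$, $n\le W'/c_n$ and $k\le W'$. Theorem 4.1 gives

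$$W'\ge c_s,\qquad (W')^{7/2}\ge c\,c_s^{1/2}h,\qquad (W'/c_n)^{7/2}\ge ch.$$

Together these imply $W'\ge cW$. □

For $c_s\le h^{1/3}$, the choice (21) gives set-ups and linear iterations the same budget, up to logarithms. This agrees with the practice of rebuilding a preconditioner once the extra iterations have cost as much as a build, as in [17].

### 5.2 Non-singular Jacobians

Suppose in addition that $J(x)\succeq\alpha I$ for a known $\alpha>0$. By (2), the Newton-Raphson method converges quadratically once $\|x-x^*\|\le\alpha/H$. The work needed to reach that region is governed by $h_0=2HD/\alpha$.

**Corollary 5.2.** *Let $h_0\ge2$ and $1\le S\le h_0^{2/7}$. A point with $\|x-x^*\|\le\alpha/H$ can be found with $O((S+\log h_0)\log^2h_0)$ set-ups, $O(h_0^{2/7}\log^3h_0)$ linearizations and $O(h_0^{1/3}S^{-1/6}\log^4h_0)$ linear iterations.*

*Proof.* Since $\alpha\|x-x^*\|\le\|F(x)\|$, Theorem 3.3 with $\varepsilon=\alpha D/2$ halves the distance bound. Repeat this while $h_i=2^{-i}h_0\ge2$, using $S_i=\max\{1,2^{-2i/7}S\}$ in round $i$. Summing (17) over the rounds gives the result. □

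## 6 Conclusions

This paper studied the relation between set-ups, linearizations and linear iterations for systems with a symmetric, positive semidefinite and Lipschitz continuous Jacobian.

For deterministic methods in unrestricted dimension, with at least of order $\log^2h$ set-ups, the attainable budgets are given by (1) up to logarithmic factors. A logarithmic number of set-ups already gives exponent $1/3$ for the linear iterations, against $2/7$ when set-ups are free. Saving set-ups does not increase the number of linearizations beyond logarithmic factors.

The results are worst-case bounds in exact arithmetic. The constants have not been optimized, and the method has not been tested numerically. We have not determined the exact logarithmic factors, the trade-off for a bounded number of set-ups, or the effect of randomization. Non-symmetric Jacobians are not covered, because Lemma 3.1 needs a convex potential.

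## References

[1] D. Adil, B. Bullins, A. Sidford, and C. Zhang. Balancing gradient and Hessian queries in non-convex optimization. In *Advances in Neural Information Processing Systems*, 2025.

[2] Y. Arjevani, O. Shamir, and R. Shiff. Oracle complexity of second-order methods for smooth convex optimization. *Math. Program.*, 178:327–360, 2019.

[3] Y. Carmon, D. Hausler, A. Jambulapati, Y. Jin, and A. Sidford. Optimal and adaptive Monteiro-Svaiter acceleration. In *Advances in Neural Information Processing Systems*, 2022.

[4] L. Chen, C. Liu, L. Luo, and J. Zhang. Faster Newton methods for convex and nonconvex optimization in gradient complexity. arXiv:2501.17488.

[5] R. S. Dembo, S. C. Eisenstat, and T. Steihaug. Inexact Newton methods. *SIAM J. Numer. Anal.*, 19(2):400–408, 1982.

[6] N. Doikov, E. M. Chayti, and M. Jaggi. Second-order optimization with lazy Hessians. In *International Conference on Machine Learning*, 2023.

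[7] R. Idema, D. J. P. Lahaye, and C. Vuik. On the convergence of inexact Newton methods. Report 11-14, Delft University of Technology, 2011.

[8] B. Kirchheim and J. Kristensen. Differentiability of convex envelopes. *C. R. Acad. Sci. Paris Sér. I Math.*, 333:725–728, 2001.

[9] D. A. Knoll and D. E. Keyes. Jacobian-free Newton-Krylov methods: a survey of approaches and applications. *J. Comput. Phys.*, 193:357–397, 2004.

[10] D. Kovalev and A. Gasnikov. The first optimal acceleration of high-order methods in smooth convex optimization. In *Advances in Neural Information Processing Systems*, 2022.

[11] R. D. C. Monteiro and B. F. Svaiter. An accelerated hybrid proximal extragradient method for convex optimization and its implications to second-order methods. *SIAM J. Optim.*, 23(2):1092–1125, 2013.

[12] A. S. Nemirovsky and D. B. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

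[13] Yu. Nesterov. Accelerating the cubic regularization of Newton's method on convex problems. *Math. Program.*, 112:159–181, 2008.

[14] Yu. Nesterov. Superfast second-order methods for unconstrained convex optimization. *J. Optim. Theory Appl.*, 191:1–30, 2021.

[15] Y. Saad. *Iterative Methods for Sparse Linear Systems*. Second edition. SIAM, Philadelphia, 2003.

[16] V. E. Shamanskii. A modification of Newton's method. *Ukrainian Math. J.*, 19:118–122, 1967.

[17] Fast continental scale ice sheet inversion via high-rank Laguerre-Gaussian point spread function Hessian approximation. arXiv:2612.30627, 2026.
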